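# A Simple Parallel Algorithm for Min-Cost Flow on Directed Series-Parallel Networks Using $O(m^2/\log m)$ Processors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel computation of the minimum cost of a flow of given value in a directed series-parallel network with $m$ edges, real bounds and real costs, when a decomposition tree is given. Jain and Chandrasekharan stated that $O(\log^2 m)$ time and $O(m/\log m)$ processors suffice on an EREW PRAM. We show that their proof rests on a false distributive law. We then give a short, independent proof of the same time bound with $O(m^2/\log m)$ processors. **This falls short of their theorem, which we neither prove nor refute.** With $O(m/\log m)$ processors we obtain $O(\sqrt m\log^{5/2}m)$ time in general, and $O(\log^2m)$ time if the tree has height $O(\log m)$.

## 1 Introduction

Consider a directed network $G=(V,E)$ with $n$ vertices, $m$ edges, source $s$ and sink $t$. Each edge $e$ carries a real *lower bound* $l(e)$, a real *capacity* $u(e)\ge l(e)$ and a real *cost* $c(e)$. Two kinds of conditions are placed on a function $f:E\to\mathbb R$.

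**capacity constraints**

$$f(e)\in[l(e),u(e)]\quad\text{for every edge } e$$

**conservation constraints**

$$\sum_{e\text{ entering }v}f(e)=\sum_{e\text{ leaving }v}f(e)\quad\text{for every vertex } v\ne s,t$$

We call $f$ a *flow* if it satisfies conservation, and a *feasible flow* if it satisfies both conditions. Its *value* is the total amount entering $t$, and its *cost* is $\sum_e c(e)f(e)$. The value of a feasible flow is a *feasible value*. Our problem is to find the least cost of a feasible flow with a given feasible value. As usual for real data, arithmetic operations and comparisons take unit time.

### 1.1 Previous Work

On general networks the problem is solvable in strongly polynomial time [14], but maximum flow is already P-complete [7]. This motivates the study of restricted networks. On networks of bounded treewidth, for example, maximum flow is in NC [8].

A *series-parallel network* is built by the following rules.

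1. A single edge from the source to the sink is series-parallel.
2. The *parallel composition* of two series-parallel networks identifies their sources and identifies their sinks.
3. Their *series composition* identifies the sink of the first with the source of the second.

Such a network is acyclic. Its construction is recorded in a binary *decomposition tree* whose leaves are the edges. The tree can be found in $O(\log m\log^*m)$ time with $O(m)$ operations on an EREW PRAM [4].

Bein, Brucker and Tamir [2] solved the case of zero lower bounds greedily. Booth and Tarjan [5] solved the general case in $O(m\log m)$ sequential time. They represent the minimum cost, as a function of the value, by a *flow list* of (capacity, unit cost) pairs sorted by cost. Jain and Chandrasekharan [10] proposed evaluating flow lists by tree contraction [1]. Their Theorem 2.6 states a bound of $O(\log^2m)$ time with $O(m/\log m)$ EREW processors.

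### 1.2 Discussion, Merits and Limits of This Work

Write $\odot_p$ and $\odot_s$ for the parallel and series composition of flow lists. The algorithm of [10] represents each contracted part of the tree by a map $L\mapsto(L\odot_pP)\odot_sS$. It maintains this form using its Lemma 2.2(3), which asserts that

$$A\odot_p(B\odot_sC)=(A\odot_pB)\odot_s(A\odot_pC).$$

The two sides have the same capacity, but the right side charges for $A$ twice. Let $A,B,C$ be single edges with bounds $[0,1]$ and cost $1$. Two units of flow cost $3$ on the left and $4$ on the right. Shunting $C$ and then $A$ by the rules of [10] produces the right side, and hence a wrong answer.

A different update rule for $P$ and $S$ would not help. Take all minimum flows to be zero, and let $A=(1,0)$ and $C=(1,0),(1,1)$. Suppose that

$$A\odot_p(L\odot_sC)=(L\odot_pP)\odot_sS\quad\text{for all }L.$$

The choice $L=(2,\gamma)$ shows that $S$ has capacity at least $3$. The empty list $L$ then shows that $P$ has capacity $1$. So for $L=(2,\gamma)$ with $|\gamma|$ large, the second unit on the right costs $\gamma$ plus a constant that is the same for both signs of $\gamma$. On the left it costs $\gamma$ when $\gamma>0$ and $\gamma+1$ when $\gamma<-1$, a contradiction.

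We are not aware of a published correction. Our replacement uses no lemma of [10] and has the following features.

- A contracted part of the tree is stored as a list of rectangles in the plane, each with a translation vector. Two parts are combined by intersecting rectangles.
- One short argument, Lemma 2.3, shows that the number of rectangles is at most quadratic. It needs no general-position assumption.
- The time bound, the machine model and the generality of the input are those of [10]. The processor bound is larger by a factor of $m$. Quadratically many rectangles can really occur, so reaching $O(m/\log m)$ processors would require a further idea.

The plan of using tree contraction comes from [10]. Our staircases are the flow lists of [5], drawn as the monotone curves of Minty [13]. The penalty in Section 2.1 is the standard big-$M$ device, and Lemma 2.5 uses the segment-tree method of Bentley and Wood [3]. Lemma 2.3 resembles the familiar count of faces in an arrangement of pseudolines.

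## 2 Min-Cost Flow on Series-Parallel Networks

### 2.1 Flow Feasibility

We first make the lower bounds nonnegative. Give the root of the tree the value $m$. A series node passes its value to both children, and a parallel node divides its value in proportion to their numbers of leaves. Every node receives at least its number of leaves. The leaves therefore receive a flow $g$ of value $m$ with $g(e)\ge1$ for all $e$.

Let $K=\max(0,-\min_e l(e))$, and add $Kg(e)$ to both bounds of each edge $e$. The map $f\mapsto f+Kg$ is a bijection between the old and new feasible flows. It adds $Km$ to every value and $K\sum_e c(e)g(e)$ to every cost. We may thus assume that $l\ge0$.

Next we replace the bounds by penalties. Put $M=1+\sum_e|c(e)|$ and

$$\psi_e(x)=c(e)x+M\cdot\operatorname{dist}\bigl(x,[l(e),u(e)]\bigr)\qquad(x\ge0).$$

For the subnetwork $H$ at a node of the tree and for $x\ge0$, let $\psi_H(x)$ be the minimum of $\sum_{e\in H}\psi_e(f(e))$ over nonnegative flows $f$ of value $x$ in $H$. These flows form a nonempty compact set, because $H$ is acyclic. As the optimum of a linear program with right-hand side parameter $x$, the function $\psi_H$ is convex and piecewise linear.

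**Lemma 2.1** *If $x$ is a feasible value, then $\psi_G(x)$ is the minimum cost of a feasible flow of value $x$.*

**Proof:** Let $f$ attain $\psi_G(x)$, and let $f^*$ be a feasible flow of value $x$. Feasible flows pay no penalty, so it suffices to show that $f$ is feasible.

Suppose that $f$ violates a bound on $e$. The circulation $f^*-f$ is nonzero on $e$. Hence some simple cycle through $e$ uses edges forward only where $f^*>f$, and backward only where $f^*<f$. Push a small amount $\varepsilon>0$ around this cycle. Each affected edge moves toward $f^*$, so the flow stays nonnegative and no penalty increases. The penalty on $e$ drops by $M\varepsilon$, while the linear cost rises by at most $(M-1)\varepsilon$. This contradicts the choice of $f$. ♣

If all costs are set to zero, then $\psi_G$ vanishes exactly at the feasible values. An algorithm for $\psi_G$ therefore also decides feasibility and finds the minimum and maximum flow values.

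### 2.2 Min-Cost Flow Value and Staircase Computations

Order the plane coordinatewise. A *staircase* $U$ is a nonempty finite union of quadrants $[x_i,\infty)\times[y_i,\infty)$. Its minimal points are its *corners*. We store them by increasing $x$, which is also the order of decreasing $y$. Define

$$a(x)=\min\{y:(x,y)\in U\},\qquad b(y)=\min\{x:(x,y)\in U\},$$

where $\min\emptyset=\infty$. Both are nonincreasing, right-continuous step functions, and

$$(x,y)\in U\iff y\ge a(x)\iff x\ge b(y).$$

With $\psi'_H$ denoting the right derivative, the staircase of a subnetwork $H$ is

$$U_H=\{(x,y):x\ge0,\ \psi'_H(x)+y\ge0\}.$$

We write $a_H$ and $b_H$ for its two functions. For an edge, the corners are the minimal points among $(0,M-c)$, $(l,-c)$ and $(u,-M-c)$. The only nonnegative flow of value zero is the zero flow, so

$$\psi_G(x)=M\sum_e l(e)-\int_0^x a_G(\xi)\,d\xi. \tag{1}$$

Our task is thus to compute $U_G$.

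**Lemma 2.2** *If $H$ is the series composition of $H_1$ and $H_2$, then $a_H=a_{H_1}+a_{H_2}$. If it is their parallel composition, then $b_H=b_{H_1}+b_{H_2}$. The staircase of a subnetwork with $j$ edges has at most $3j$ corners.*

**Proof:** In series, $\psi_H=\psi_{H_1}+\psi_{H_2}$, and we differentiate.

In parallel, $\psi_H(x)$ is the minimum of $\psi_{H_1}(x_1)+\psi_{H_2}(x_2)$ over $x_1,x_2\ge0$ with $x_1+x_2=x$. By convexity, $b_H(y)$ is the least minimizer of $\psi_H(x)+yx$ over $x\ge0$, or $\infty$ if that function is unbounded below. This minimization separates into one over $x_1$ and one over $x_2$, so the least minimizers add.

Corners correspond to the jumps of $a$, and also to the jumps of $b$, counting the jump from $\infty$. A sum jumps only where a summand does, so the last claim follows by induction. ♣

A staircase with functions $a,b$ defines two partial maps of the plane.

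**series shear** $\quad(x,y)\mapsto(x,\,y-a(x))$, defined where $a(x)<\infty$.

**parallel shear** $\quad(x,y)\mapsto(x-b(y),\,y)$, defined where $b(y)<\infty$.

The preimage of a staircase under a shear is the staircase obtained by adding the two $a$-functions or the two $b$-functions. Suppose that $H$ is composed of $H_1$ and $H_2$, in either order, and that $\sigma$ is the shear of $U_{H_1}$ of the matching kind. Then Lemma 2.2 says that

$$U_H=\sigma^{-1}(U_{H_2}). \tag{2}$$

If a staircase has $r$ corners, the domain of its shear splits into $r$ *strips*, on each of which the shear is a translation. The strips have the form $[\alpha,\beta)\times\mathbb R$ for a series shear and $\mathbb R\times[\alpha,\beta)$ for a parallel shear. Here $\alpha$ is finite and $\beta$ may be infinite.

A *chain* $T$ is a composition of shears. Two points of its domain belong to the same *cell* if their orbits use the same strip of every shear. A cell is an intersection of translated strips. It is therefore a half-open rectangle, possibly unbounded, on which $T$ is a translation. Shears are injective, so the images of the cells are also disjoint rectangles.

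The *table* of $T$ lists its cells and their translations. The empty chain has one cell, the whole plane. There are exponentially many ways to choose one strip from each shear, but few of them occur.

**Lemma 2.3** *A chain whose shears have $k\ge1$ strips in total has at most $k^2$ cells.*

**Proof:** If all the shears are of one kind, then one coordinate never changes. Each cell is determined by its least value of that coordinate, which is one of the $k$ numbers $\alpha$.

Otherwise each cell contains its lower left corner $z$. The left side of the cell comes from some vertical strip $X$, and its bottom side from some horizontal strip $Y$. That is, the orbit of $z$ enters the shear of $X$ on the left boundary of $X$, and enters the shear of $Y$ on the bottom boundary of $Y$. It suffices to show that for each pair $(X,Y)$ at most one point has this property.

Since $a$ and $b$ are nonincreasing, every shear $\sigma$ satisfies, on its domain,

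$$w\le w'\quad\Longrightarrow\quad\sigma(w')-\sigma(w)\ge w'-w. \tag{3}$$

Suppose that $z$ and $z'$ both have the property. By symmetry, assume that $X$ comes before $Y$ in the chain. On entering $X$ the two orbits have the same $x$-coordinate. They thus differ by $(0,d)$, and we may take $d\ge0$. By (3), their difference is at least $(0,d)$ from then on. On entering $Y$ they have the same $y$-coordinate, so $d=0$. The orbits therefore meet, and injectivity gives $z=z'$. ♣

We now contract the decomposition tree. Write $U_v$ for the staircase of the original subnetwork at node $v$. Each surviving nonroot node $v$ stands for a path of the original tree. This path descends to $v$ from a child $v^+$ of the current parent of $v$, and all leaves of the subtrees hanging off it have been removed.

We keep at $v$ the table of the chain $T_v$ formed by the shears of these hanging subtrees, applied from the top down. By (2),

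$$U_{v^+}=T_v^{-1}(U_v). \tag{4}$$

Initially $v^+=v$ and $T_v$ is empty. To *shunt* a leaf $e$ with sibling $v$ and nonroot parent $w$, we do the following.

1. Compute $U_{e^+}=T_e^{-1}(U_e)$. Let $\sigma$ be its series or parallel shear, according to the kind of $w$.
2. Replace $T_v$ by $T_v\circ\sigma\circ T_w$.
3. Delete $e$ and $w$, and put $v$ in the place of $w$.

This concatenates the paths of $w$ and $v$, so the description above remains true.

We use the schedule of Abrahamson et al. [1]; see also [11]. Number the leaves $0,\dots,m-1$ from left to right. Phase $i=1,2,\dots$ shunts the leaves whose numbers are odd multiples of $2^{i-1}$, except leaf $m-1$. It treats first those that are left children and then those that are right children.

A shunted leaf is never the first or last leaf, so its parent is not the root. No two leaves shunted together are consecutive in the current tree, and they are children on the same side. Their triples $(e,v,w)$ are therefore disjoint.

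**Lemma 2.4** *Phase $i$ performs $O(m/2^i)$ shunts, and every chain occurring in it has $O(4^i)$ cells.*

**Proof:** The first claim is immediate. For the second, note that the subtrees hanging to the left of a path contain a run of consecutive leaves, all removed. Leaves whose numbers are divisible by $2^i$ survive phase $i$, so this run has fewer than $2^i$ leaves. The same holds on the right. By Lemma 2.2, the chain and each part of it have fewer than $6\cdot2^i$ strips. Now apply Lemma 2.3. ♣

### 2.3 Obtaining Staircases in Parallel

Suppose that we have $p$ processors, where $1\le p\le m^2/\log m$ and $m\ge4$. On an EREW PRAM, $N$ items can be sorted in $O(\log N)$ time with $N$ processors [6]. Prefix computations, including segmented ones, take $O(\log N)$ time with $N/\log N$ processors [12, 11].

A *pass* over $N\le m^{O(1)}$ items is a sort, a prefix computation, or $O(\log m)$ local steps per item. On $p$ processors it takes time

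$$O\bigl((1+N/p)\log m\bigr). \tag{5}$$

Each of the following tasks takes a constant number of passes over its input and output.

- To locate keys in a sorted list, sort them together with the list and take a prefix computation.
- To perform simultaneous reads, sort the requests by address, read each address once, and copy the result along its segment.
- To expand items into prescribed numbers of copies, take prefix sums of these numbers and locate each output position among the sums.

Independent instances share their passes, with the instance number as the leading sort key.

**Lemma 2.5** *Suppose that the tables of $T_1$ and $T_2$ are given, and that $T_1$, $T_2$ and $T_2\circ T_1$ each have at most $N$ cells, where $N\ge2$. Then the table of $T_2\circ T_1$ can be computed in $O(1)$ passes over $O(N\log N)$ items.*

**Proof:** Call the images of the cells of $T_1$ red, and the cells of $T_2$ blue. Each intersecting red-blue pair gives exactly one cell of $T_2\circ T_1$. This cell is the intersection translated back by $T_1$, and its translation is the sum of the two translations. So we must list the intersecting pairs, of which there are at most $N$.

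When two of these rectangles intersect, the $x$-interval of one contains the left endpoint of the other, where we treat $\pm\infty$ as ordinary coordinates. We list the pairs in which the red interval contains the blue endpoint. We then exchange the colors, repeat, and remove duplicates by sorting.

Replace the $x$-coordinates by their ranks among the distinct values. Split the $x$-interval of each red rectangle into $O(\log N)$ disjoint dyadic intervals, and file a copy of the rectangle under each. File a copy of each blue rectangle under each of the $O(\log N)$ dyadic intervals containing its left endpoint.

The red rectangles filed under one interval are disjoint and overlap in $x$, so their $y$-intervals are disjoint. Sort them by $y$. Those that meet a blue rectangle filed under the same interval form a consecutive run, which we find by locating the two blue $y$-endpoints. Expanding these runs lists every required pair exactly once. ♣

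**Lemma 2.6** *Given the table of a chain $T$ with $N$ cells and a staircase $U$ with $r$ corners, the staircase $T^{-1}(U)$ can be computed in $O(1)$ passes over $O(N+r)$ items.*

**Proof:** For the image $R$ of each cell, collect the following points when they exist:

- the lowest point of $R\cap U$ on the left side of $R$;
- the leftmost point of $R\cap U$ on the bottom side of $R$;
- the corners of $U$ lying in $R$, which form a consecutive run.

All of these are found by locating the coordinates of $R$ in the corner list of $U$. The images are disjoint, so we collect at most $2N+r$ points.

Every minimal point of $R\cap U$ is collected. Indeed, if a point of $R\cap U$ lies on neither of the two sides and is not a corner of $U$, it can be decreased slightly within $R\cap U$.

Translate the collected points back to their cells. The resulting points lie in $T^{-1}(U)$ and include all its corners. Keep the minimal ones, using a lexicographic sort and prefix minima of the $y$-coordinates. ♣

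**Remark 1.** The leaf numbers, subtree sizes, depths and the flow $g$ of Section 2.1 are obtained from prefix sums and products along an Euler tour of the tree. This takes $O(\log m)$ time with $m$ processors [11], which is the cost of $O(1)$ passes over $O(m)$ items. Once $U_G$ is known, the same cost covers evaluating (1) at all corners and at a given value.

**Remark 2.** By Lemmas 2.4–2.6, phase $i$ takes $O(1)$ passes over $O(m2^i\log m)$ items. The last phases are the most expensive, so we stop after phase $\log_2q$, where $q\le m$ is a power of two. By (5), the time spent up to then is

$$O\left(\log^2m+\frac{mq\log^2m}{p}\right). \tag{6}$$

The remaining tree has $O(m/q)$ nodes. We compute their staircases bottom-up, one node at a time. By (4) and (2), each internal node needs three applications of Lemma 2.6, each over $O(q^2+m)$ items. This yields $U_G$ in further time

$$O\left(\frac mq\Bigl(1+\frac{q^2+m}{p}\Bigr)\log m\right). \tag{7}$$

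**Remark 3.** A tree of small height $h$ needs no contraction, only list merging of the kind used in [10]. Sort the nodes once by depth and position, and process one level at a time. The staircases on a level have at most $3m$ corners in total.

Give each corner the key (parent, $x$) if the parent is a series node, and (parent, $-y$) otherwise. The left children then supply one sorted list and the right children another. Two sorted lists of length $O(m)$ can be merged in $O(\log m)$ time with $O(m/\log m)$ EREW processors [9]. Within the same bounds, segmented prefix computations form the sums of Lemma 2.2 at every jump, remove repetitions and pack the results. The total time with $O(m/\log m)$ processors is $O(\log^2m+h\log m)$.

In Remark 2, let $q$ be the largest power of two not exceeding $\sqrt{(p+m)/\log m}$. Since $p\le m^2/\log m$, both (6) and (7) are then $O\bigl((m/p)\sqrt{p+m}\,\log^{3/2}m\bigr)$, which also covers Remark 1. We run the algorithm once with zero costs to find the feasible values, and once with the true costs. Together with Lemma 2.1, equation (1) and Remark 3, this proves our result.

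**Theorem 2.7** *Let a directed series-parallel network with $m\ge4$ edges, real bounds and real costs be given with its decomposition tree. For $1\le p\le m^2/\log m$, an EREW PRAM with $p$ processors can determine the feasible values, and the minimum cost for any given feasible value, in time*

$$O\left(\frac mp\sqrt{p+m}\,\log^{3/2}m\right).$$

*In particular, the time is $O(\log^2m)$ with $O(m^2/\log m)$ processors, and $O(\sqrt m\log^{5/2}m)$ with $O(m/\log m)$ processors. If the given tree has height $O(\log m)$, then $O(\log^2m)$ time and $O(m/\log m)$ processors suffice.*

## References

[1] K. Abrahamson, N. Dadoun, D. G. Kirkpatrick, and T. Przytycka. A simple parallel tree contraction algorithm. *Journal of Algorithms*, 10:287–302, 1989.

[2] W. W. Bein, P. Brucker, and A. Tamir. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics*, 10:117–124, 1985.

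[3] J. L. Bentley and D. Wood. An optimal worst case algorithm for reporting intersections of rectangles. *IEEE Transactions on Computers*, C-29:571–577, 1980.

[4] H. L. Bodlaender and B. van Antwerpen-de Fluiter. Parallel algorithms for series parallel graphs and graphs with treewidth two. *Algorithmica*, 29:534–559, 2001.

[5] H. Booth and R. E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms*, 15:416–446, 1993.

[6] R. Cole. Parallel merge sort. *SIAM Journal on Computing*, 17:770–785, 1988.

[7] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

[8] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *Journal of Computer and System Sciences*, 57:366–375, 1998.

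[9] T. Hagerup and C. Rüb. Optimal merging and sorting on the EREW PRAM. *Information Processing Letters*, 33:181–185, 1989.

[10] A. Jain and N. Chandrasekharan. An efficient parallel algorithm for min-cost flow on directed series-parallel networks. In *Proc. 7th International Parallel Processing Symposium*, pages 188–192, 1993.

[11] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[12] R. E. Ladner and M. J. Fischer. Parallel prefix computation. *Journal of the ACM*, 27:831–838, 1980.

[13] G. J. Minty. Monotone networks. *Proceedings of the Royal Society of London, Series A*, 257:194–212, 1960.

[14] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. In *Proc. 20th ACM Symposium on Theory of Computing*, pages 377–387, 1988.
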